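\documentclass[journal]{IEEEtran}
\usepackage{amssymb,amsmath,amsfonts,cite}

\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Rd}{\mathbb{R}}
\newcommand{\lambdav}{\boldsymbol{\lambda}}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{\mbox{\,$\blacksquare$}\par\medskip}

\begin{document}

\title{The Worst-Case Throughput Gain of Multi-Parent Mutual Information Accumulation in Static Planar Networks with Path-Loss Exponent at Least Two Is Doubly Logarithmic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Backpressure scheduling with mutual information accumulation is known to be throughput optimal if every receiver must collect each packet from a single parent. We determine the order of the throughput lost to this restriction. We consider decode-and-forward networks with unicast traffic and static link rates that follow a power law of exponent $\alpha$, up to a bounded factor. The node placement, traffic matrix and activation constraints are arbitrary. In the plane, for every $\alpha\geq2$, we prove that overhearing, multiple copies and multiple parents together enlarge the stability region by a factor $O(\log\log m)$, where $m$ is the largest number of simultaneous transmitters. We construct networks that attain this order. Under time division, or a protocol model whose exclusion distance is proportional to the radio range, the gain is bounded independently of the network size. In dimension $k\geq2$ the same results hold for $\alpha\geq k$, whereas for $1\leq\alpha<k$ the worst-case gain with $N$ nodes is $\Theta(\log N)$. For $\alpha\geq k$ we also show that the ordinary shortest path is a constant-factor approximation for minimum-energy accumulative routing, and for minimum-delay routing with equal powers and a shared band at any signal-to-noise ratio. The main difficulty is free-space propagation in the plane, where the corresponding energy gain for broadcast is unbounded.
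\end{abstract}

\begin{IEEEkeywords}
Mutual information accumulation, stability region, cooperation gain, backpressure, path loss.
\end{IEEEkeywords}

\section{Introduction}

A wireless transmission reaches many nodes that are too far away to decode it. With rateless codes, these nodes can keep what they hear and add to it when other nodes forward the same packet. This technique is known as mutual information accumulation (MIA). Using it fully makes routing much harder, because the cost of a hop depends on the entire history of the packet. A designer therefore needs to know how much throughput this complexity can buy.

Yang, Liu and Draper \cite{YLD} study the stability region of multi-commodity networks with MIA. They extend the backpressure method of \cite{TE} and prove that it is optimal among policies in which a receiver collects each packet from a \emph{single parent}. They adopt this restriction because the unrestricted region appears intractable, and they point out that it may cost throughput. Reference \cite{FM} treats fading links. It gives an optimal algorithm for policies that clear partial information after each hop, and shows that a variant which retains the information does at least as well. Neither paper bounds the advantage of unrestricted policies.

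More is known about a single packet. Reference \cite{Chen} formulates minimum-energy routing with energy accumulation and proves that it is NP-complete in general networks. References \cite{DLMY,UN} study minimum-delay routing with MIA through linear programs, exponential-time exact algorithms and heuristics. For equally spaced nodes on a line with path-loss exponent $\alpha=2$, \cite{DLMY} finds that the gain over the shortest path tends to $\pi^2/6$ at low signal-to-noise ratio (SNR). Its simulations in the plane show gains of about $70\%$. These examples do not tell us whether other placements give gains that grow with the network.

The closest worst-case result is due to Khabbazian and Gharouni Saffar \cite{KG}. It concerns the energy needed for the accumulative broadcast of \cite{MY}. For $N$ nodes in the plane, they prove that the largest gain is bounded when $\alpha>2$ and is $\Theta(\log N)$ when $\alpha=2$. Applied to the nodes of a cooperative route, their theorem also bounds the energy gain for unicast, by a constant when $\alpha>2$ and by $O(\log N)$ in free space. It does not bound throughput under general activation constraints. There, a slot at a congested node is worth more than a slot at an idle one, and we will see that this changes the answer.

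We compare the single-parent region of \cite{YLD} with the region of all decode-and-forward MIA policies. Traffic is unicast, and link rates are static and follow a power law up to a bounded factor. Stated for the plane, our contributions are as follows.
\begin{itemize}
\item For every $\alpha\geq2$, the two regions differ by a factor $O(\log\log m)$, where $m$ is the size of the largest activation pattern. This holds for all placements and traffic matrices. If interference is local, $m$ can be replaced by the number of transmitters that one node can hear at once.
\item This order is attained by interference-free networks on a line. Thus the throughput gain is unbounded for every $\alpha\geq2$, although the energy gain is bounded. For $1\leq\alpha<2$, the worst-case gain jumps to $\Theta(\log N)$, even under time division.
\item For every $\alpha\geq2$, the shortest path is within a constant factor of the optimum in the geometric version of the minimum-energy problem of \cite{Chen}. The same holds for the equal-power, shared-band minimum-delay problem of \cite{DLMY,UN}. To our knowledge, no constant bound was known in free space, where unicast turns out to behave differently from broadcast.
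\end{itemize}

Section~\ref{sec:system} sets up the model. Section~\ref{sec:capacity} states the throughput results and reduces them to a question about one packet, which Section~\ref{sec:packet} answers. Section~\ref{sec:disc} discusses the scope of the results, and Section~\ref{sec:conc} concludes. The appendices contain the proofs.

\section{System Model}\label{sec:system}
\subsection{Traffic and Activation Patterns}
We use the slotted model of \cite{YLD}, with $N\geq2$ nodes and unlimited buffers. Packets for destination $c$ arrive at origin $o\neq c$ at rate $\lambda_o^c$. Arrivals are bounded and i.i.d.\ over slots. In each slot the controller selects an activation pattern, that is, a set of nodes $s\in\Sc$. Each node in $s$ transmits one packet. The family $\Sc$ is closed under taking subsets and contains all singletons. We write
$$m=\max_{s\in\Sc}|s|.$$
Time division corresponds to $m=1$. In an \emph{interference-free} network, every set of nodes belongs to $\Sc$.

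\subsection{Link Rates}
Node $i$ is located at $x_i\in\Rd^k$, where $k\geq2$, and $d_{ij}=|x_i-x_j|$. Locations may coincide. Let
$$\rho(d)=\max\{1,d\}^{-\alpha}.$$
The rate of link $(i,j)$, in packets per slot, is $r_{ij}=r_{ji}$. For some $\kappa\geq1$ and some radio range $R\in(0,\infty]$, we assume
\begin{align}\label{eqn:rates}
\rho(d_{ij})/\kappa\leq r_{ij}\leq\rho(d_{ij})\quad\text{if }d_{ij}\leq R,
\end{align}
and $r_{ij}=0$ otherwise. As in \cite{YLD}, nonzero rates are reciprocals of integers.

For example, suppose a packet carries $\nu$ nats per channel use of a slot, and take as the unit of length the distance at which the SNR equals $\nu$. The Gaussian rate $\min\{1,\nu^{-1}\ln(1+\nu d^{-\alpha})\}$, rounded down to the reciprocal of an integer, satisfies (\ref{eqn:rates}) with $\kappa=2\nu/\ln(1+\nu)$.

Let $\mu_{max}$ be the largest number of other active nodes within distance $R$ of a node, over all patterns. We call $\Sc$ \emph{$\beta$-local} if $R<\infty$ and $\Sc$ contains every set of nodes whose pairwise distances exceed $\beta R$.

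The letter $C$ denotes constants that depend only on $k$ and $\alpha$. Its value may change from line to line.

\subsection{Unrestricted and Reduced Policy Spaces}
In the \emph{unrestricted} policy space, a node may transmit any packet that originated there or that it decoded in an earlier slot. When node $i$ transmits, every other node $j$ gains an amount $r_{ij}$ of information about that packet. A node decodes once its total, summed over all slots and all transmitters, reaches one. Any number of full and partial copies may exist, and control may be centralized.

Let $Y_o^c(t)$ be the number of packets from $o$ delivered to $c$ in the first $t$ slots. A policy is stable if $Y_o^c(t)/t\to\lambda_o^c$ almost surely for all $o,c$. We denote by $\Lambda^*$ the closure of the set of rate vectors that unrestricted policies can stabilize.

The \emph{single-parent} policy space is given by Assumption A3 of \cite{YLD}: all the information that a node uses to decode a packet must come from one transmitter. We denote its region by $\Lambda$, so that $\Lambda\subseteq\Lambda^*$. By \cite[Theorem~1]{YLD}, $\lambdav\in\Lambda$ if and only if there are a multi-commodity flow $\{\mu_{ij}^c\}$ that carries $\lambdav$ over the links of positive rate, and a probability distribution $\{\pi_s\}$ on $\Sc$, such that
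\begin{align}\label{eqn:region}
\sum_{c}\sum_{j:r_{ij}>0}\frac{\mu_{ij}^c}{r_{ij}}\leq\sum_{s\ni i}\pi_s,\quad\forall i.
\end{align}
The \emph{gain} of a network is
$$G=\inf\{\gamma\geq1:\Lambda^*\subseteq\gamma\Lambda\}.$$

\section{Network Capacity with Multiple Parents}\label{sec:capacity}
\subsection{The Worst-Case Gain}
\begin{Theorem}\label{thm:upper}
Let $\alpha\geq k\geq2$, and let the rates satisfy (\ref{eqn:rates}).
\begin{itemize}
\item[(a)] For every placement and every family $\Sc$,
$$G\leq C\kappa\ln\ln(m+16).$$
\item[(b)] If $\Sc$ is $\beta$-local, then
$$G\leq C_\beta\,\kappa\ln\ln(\mu_{max}+16),$$
where $C_\beta$ depends only on $k$, $\alpha$ and $\beta$.
\end{itemize}
\end{Theorem}
Theorem~\ref{thm:upper} is proved in Appendix~\ref{apx:upper}. The algorithms of \cite{YLD} stabilize the interior of $\Lambda$. Hence they stabilize $\lambdav/G$ for every $\lambdav$ in the interior of $\Lambda^*$, although they make no use of overhearing.

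\begin{Corollary}
Under the assumptions of Theorem~\ref{thm:upper}, $G\leq C\kappa$ for time division. For the protocol model in which $\Sc$ consists exactly of the sets with pairwise distances greater than $\beta R$, where $\beta>0$ and $R<\infty$, the gain is bounded in terms of $k,\alpha,\beta$ and $\kappa$.
\end{Corollary}
\begin{Proof}
In the first case $m=1$. In the second, comparing volumes gives $\mu_{max}\leq(1+2/\beta)^k$.
\end{Proof}

The next two theorems show that neither the double logarithm nor the condition $\alpha\geq k$ can be removed. Their constructions use the rates
\begin{align}\label{eqn:exact}
r_{ij}=1/\lceil\max\{1,d_{ij}\}^\alpha\rceil.
\end{align}
These satisfy (\ref{eqn:rates}) with $\kappa=2$ and any $R$ that is at least the diameter of the network.

\begin{Theorem}\label{thm:lower}
Let $\alpha\geq2$. For every sufficiently large $N$, there is an interference-free network of at most $N$ nodes on a line, with rates (\ref{eqn:exact}), in which one origin--destination pair has the following property. An unrestricted policy supports one packet per slot, and no single-parent policy supports more than $6/\ln\ln N$.
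\end{Theorem}
The proof is in Appendix~\ref{apx:lower}. Since $m\leq N$ and $\mu_{max}\leq N$, both parts of Theorem~\ref{thm:upper} have the right order. The network is built from nested blocks, each of which begins with a large cluster of transmitters. One cluster helps most nodes in its block very little, but it helps a few of them a great deal. When the nesting has depth $n$, a typical node benefits from the rare large contributions, and they raise its total by a factor of order $\ln n$.

\begin{Theorem}\label{thm:sub}
Let $1\leq\alpha<k$. For every sufficiently large $N$, there is an $N$-node time-division network in $\Rd^k$, with rates (\ref{eqn:exact}), for which $G\geq(\ln N)/C$. Every $N$-node network has $G\leq2\ln(2N)$.
\end{Theorem}
The proof is in Appendix~\ref{apx:sub}. The last assertion is elementary and uses no geometry. We include it to identify the order of growth.

\subsection{Prices and Plans}
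We do not need a description of $\Lambda^*$. Instead, we charge node $i$ a price $w_i>0$ for each slot in which it transmits. The largest possible charge in one slot is
$$\Phi(w)=\max_{s\in\Sc}\sum_{i\in s}w_i.$$
Let $D_w(o,c)$ be the shortest-path distance from $o$ to $c$ when link $(i,j)$ has length $w_i/r_{ij}$.

A \emph{plan} from $o$ to $c$ is a list of distinct nodes that begins with $o$ and ends with $c$, together with real airtimes $t_i\geq0$. Writing $i\prec j$ when $i$ precedes $j$ in the list, we require
\begin{align}\label{eqn:plan}
\sum_{i\prec j}t_ir_{ij}\geq1\quad\text{for every listed }j\neq o.
\end{align}
The cost of the plan is $\sum_iw_it_i$. Let $M_w(o,c)$ be the infimum of this cost. Both $D_w$ and $M_w$ are infinite exactly when there is no path from $o$ to $c$. We use the convention $0\cdot\infty=0$.

\begin{Lemma}\label{lemma:dual}
(a) A vector $\lambdav\geq0$ belongs to $\Lambda$ if and only if $\sum_{o,c}\lambda_o^cD_w(o,c)\leq\Phi(w)$ for all positive $w$.
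(b) If $\lambdav\in\Lambda^*$, then $\sum_{o,c}\lambda_o^cM_w(o,c)\leq\Phi(w)$ for all positive $w$.
\end{Lemma}
Part (a) is a form of the usual duality for multi-commodity flows \cite{OK}. Both parts are proved in Appendix~\ref{apx:dual}. The lemma reduces our problem to comparing $D_w$ with $M_w$.

\section{Routing a Single Packet}\label{sec:packet}
In this section the rates need not be reciprocals of integers.

\subsection{The Level Inequality}
The difficulty of free space can be seen on a square grid of $N$ nodes. Every dyadic range of distances contributes about equally to the information that a node receives. Airtime of order $1/\log N$ per node is therefore enough to give every node one unit. A bound that charges for every node reached must lose a logarithm.

We charge only for progress. Label each node by its shortest-path distance from the origin, and call the real numbers between $0$ and $D_w(o,c)$ \emph{levels}. A plan must cross every level. The following lemma bounds the Lebesgue measure $|E|$ of a set of levels that transmitters of one price can cross.

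\begin{Lemma}\label{lemma:level}
Let $\alpha\geq k\geq2$. Let $X$ be a finite set of nodes in $\Rd^k$, with airtimes $t_i\geq0$ and real labels $v_i$ such that
\begin{align}\label{eqn:holder}
|v_i-v_l|\leq\max\{1,d_{il}\}^\alpha,\quad\forall i,l\in X.
\end{align}
Let $E\subset\Rd$ be bounded and measurable. Suppose each $u\in E$ has an anchor $i(u)\in X$ and a radius $\delta(u)\geq1$, given by measurable functions with finitely many values, such that
\begin{align}
|u-v_{i(u)}|&\leq\delta(u)^\alpha,\label{eqn:anchor}\\
\sum_{l\in X}\frac{t_l}{\max\{\delta(u),d_{l,i(u)}\}^\alpha}&\geq1.\label{eqn:lit}
\end{align}
Then $|E|\leq C\sum_{l\in X}t_l$.
\end{Lemma}
The proof is in Appendix~\ref{apx:level}. Its idea for $\alpha=k=2$ is that a square which is nearly filled with nodes can be crossed cheaply by short hops, so it holds few levels. A square that holds many levels must therefore have a substantial part that holds very few. This cannot be repeated over many scales while the density of levels stays the same, and the sum over scales converges.

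The lemma is a quantitative relative of the Morse--Sard theorem. At large distances, (\ref{eqn:holder}) with $\alpha=2$ is the relation between the critical values of a function with Lipschitz gradient. In the plane, such critical values form a null set \cite{Bates}, whereas this fails under weaker smoothness \cite{Whitney}. These facts suggested the threshold, but the proof does not use them.

\subsection{Unequal Prices}
\begin{Theorem}\label{thm:prices}
Let $\alpha\geq k\geq2$, and assume (\ref{eqn:rates}). Suppose the nodes are partitioned into groups of diameter at most $R$, and the prices within each group differ by a factor of at most two. Suppose also that each node is within distance $R$ of members of at most $J$ groups. Then, for all $o,c$,
$$D_w(o,c)\leq C\kappa\ln(2J)\,M_w(o,c).$$
\end{Theorem}
The proof, in Appendix~\ref{apx:prices}, applies Lemma~\ref{lemma:level} to each group. It adds the resulting bounds by the truncation method of Stein and Weiss \cite{SW}. This explains the two logarithms in Theorem~\ref{thm:upper}. Only $O(\log m)$ price groups matter at any receiver, and combining them costs the logarithm of their number.

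\subsection{Minimum Energy and Minimum Delay}
Write $D_1$ and $M_1$ for the costs when all prices equal one. With rates proportional to $d_{ij}^{-\alpha}$, and with $t_i$ read as energy, $M_1$ is the minimum energy of accumulative routing \cite{Chen}. With Shannon rates, $M_1$ is the minimum delay of \cite{DLMY,UN} for equal power spectral densities and a shared band. In both problems $D_1$ is the value of the ordinary shortest path, and the rates are not capped at one.

\begin{Theorem}\label{thm:single}
Let $\alpha\geq k\geq2$, and place the nodes at distinct points of $\Rd^k$. Let $\gamma,W>0$. Suppose that either $r_{ij}=\gamma d_{ij}^{-\alpha}$ for all $i\neq j$, or $r_{ij}=W\ln(1+\gamma d_{ij}^{-\alpha})$ for all $i\neq j$. Then
$$M_1(o,c)\leq D_1(o,c)\leq C\,M_1(o,c),$$
where $C$ does not depend on $N$, $\gamma$, $W$ or the placement.
\end{Theorem}
The proof is in Appendix~\ref{apx:single}. The case of energy accumulation with $k=2$ and $\alpha>2$ also follows from \cite{KG}.

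\section{Discussions}\label{sec:disc}
\subsection{Rates That Depend on the Activation Pattern}
Suppose the actual rates satisfy $r_{ij}\leq r_{ij}(s)\leq\theta r_{ij}$ for all $s\ni i$, where $r_{ij}$ obeys (\ref{eqn:rates}). Every point of $\Lambda$ remains achievable. Multiplying the airtimes of a delivered packet by $\theta$ gives a plan for the rates $r_{ij}$. Hence Lemma~\ref{lemma:dual}(b), and with it Theorem~\ref{thm:upper}, holds with an extra factor $\theta$. This covers interference that is treated as noise and is at most a fixed multiple of the noise power. We make no claim for unbounded interference.

\subsection{Scope of the Bounds}
The region $\Lambda^*$ concerns relays that decode whole packets and send one packet at a time. Coherent beamforming, compress-and-forward and coding across packets lie outside it, so our results are not information-theoretic converses. We also do not treat opportunistic use of fading. Finally, the constants in our upper bounds are large. The theorems determine how the gain scales, but they do not give useful numerical estimates for small networks.

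\section{Conclusions}\label{sec:conc}
For static planar networks with power-law rates of exponent $\alpha\geq2$, the single-parent restriction costs a factor $\Theta(\log\log m)$ in unicast throughput in the worst case. Under time division or the protocol model considered here, it costs only a constant factor. Single-parent backpressure is thus within these factors of every decode-and-forward MIA policy. For $1\leq\alpha<2$, the worst-case loss is logarithmic in the number of nodes. The best constant for a single packet in free space remains to be found.

\appendices
\section{Proof of Lemma~\ref{lemma:dual}}\label{apx:dual}
(a) If some positive demand has no path, both conditions fail. Otherwise, consider all ways of splitting the demands over simple paths. The resulting vectors of left-hand sides of (\ref{eqn:region}) form a nonempty polytope $\mathcal A$. For positive $w$,
$$\min_{y\in\mathcal A}w\cdot y=\sum_{o,c}\lambda_o^cD_w(o,c).$$
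Let $\mathcal K=\operatorname{conv}\{\mathbf 1_s:s\in\Sc\}-\Rd_+^N$. By path decomposition, $\lambdav\in\Lambda$ if and only if $\mathcal A$ meets $\mathcal K$. If they meet, the stated inequalities hold. If they do not, strict separation gives $w\geq0$ with $\min_{y\in\mathcal A}w\cdot y>\Phi(w)$. This remains true after a small perturbation that makes $w$ positive.

(b) Fix a stable policy and a delivered packet. List the nodes in the order in which they obtained the packet, breaking ties arbitrarily, and stop at the destination. Let $t_i$ be the number of slots in which node $i$ sent this packet up to its delivery. This is a plan. Each transmission carries one packet, so
$$\sum_{o,c}Y_o^c(t)M_w(o,c)\leq t\,\Phi(w).$$
Divide by $t$, let $t\to\infty$, and take the closure.

\section{Proof of Lemma~\ref{lemma:level}}\label{apx:level}
We use maximal dyadic cubes and a packing condition of Carleson type, which are standard tools \cite{Stein}. All the estimates that we need are proved here.

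\subsection{Assigning Levels to Cubes}
Dyadic cubes are half-open, and their sides $\ell(Q)$ range over all integer powers of two. For $u\in E$, let $Q(u)$ be the dyadic cube that contains $x_{i(u)}$ and has side in $[\delta(u),2\delta(u))$. Define
$$E(Q)=\{u\in E:Q(u)\subseteq Q\},\qquad b(Q)=\frac{|E(Q)|}{\ell(Q)^\alpha}.$$
The set $E(Q)$ increases with $Q$, and disjoint cubes have disjoint sets. It is empty if $\ell(Q)<1$.

Suppose $Q$ and $Q'$ have the same side $\ell$, and their centers are at distance $g\ell$. If $u\in E(Q)$ and $u'\in E(Q')$, then $\ell\geq1$, and (\ref{eqn:holder})--(\ref{eqn:anchor}) give
\begin{align}\label{eqn:near}
|u-u'|\leq2\ell^\alpha+(g+\sqrt k)^\alpha\ell^\alpha\leq A(g+1)^\alpha\ell^\alpha,
\end{align}
where $A=2+k^{\alpha/2}$. In particular, $b(Q)\leq A$.

\subsection{Porosity at the Critical Exponent}
For $0<\eta\leq A$, put
\begin{gather*}
A_1=2(k+1)(8k)^kA,\\
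p=\Big(\frac{\eta}{16A_1}\Big)^{1/k},\qquad q=\Big\lceil\log_2\frac{16A_1}{\eta}\Big\rceil,\qquad n=2^q.
\end{gather*}
The \emph{cells} of $Q$ are its $n^k$ dyadic subcubes of side $\ell(Q)/n$. A cell $P$ is \emph{light} if $b(P)\leq\eta/2$, and \emph{heavy} otherwise.

\begin{Lemma}\label{lemma:porous}
Let $\alpha=k\geq2$. If $b(Q)>\eta$, then more than a fraction $p$ of the cells of $Q$ are light.
\end{Lemma}
\begin{Proof}
Suppose the fraction is at most $p$, and write $\ell=\ell(Q)$. Choose a level $u_P\in E(P)$ for each heavy cell $P$. A \emph{row} is a set of $n$ cells along a coordinate direction. Call a row \emph{clear} if it contains at most $4kpn$ light cells.

Let $P$ and $P'$ be heavy cells in a clear row. Move from one to the other through the successive heavy cells of the row. There are at most $n$ steps. If step $j$ skips $e_j$ light cells, then $\sum_je_j\leq4kpn$. By (\ref{eqn:near}),
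\begin{align}
|u_P-u_{P'}|&\leq A(\ell/n)^k\sum_j(e_j+2)^k\nonumber\\
&\leq A(\ell/n)^k\,2^{k-1}\big[(4kpn)^k+2^kn\big]\nonumber\\
&\leq A(8k)^k(p^k+1/n)\ell^k.\label{eqn:row}
\end{align}
The last step uses $k\geq2$.

Now choose two cells $P,P'$ independently and uniformly. For $0\leq j\leq k$, let $P_j$ be the cell that takes its first $j$ coordinates from $P'$ and the others from $P$. Each $P_j$ is uniformly distributed. The cells $P_{j-1}$ and $P_j$ lie in a common row in direction $j$, and this row is uniform among such rows. By Markov's inequality, it fails to be clear with probability at most $1/(4k)$. Also, $p\leq1/(8k)$ gives $(k+1)p\leq1/4$. Therefore, with probability at least $1/2$, all $k+1$ cells are heavy and all $k$ rows are clear.

Fix $P$ for which this event holds for at least $n^k/2$ choices of $P'$. For each such $P'$, apply (\ref{eqn:row}) $k$ times, and apply (\ref{eqn:near}) within $P'$. This shows that all these sets $E(P')$ lie in one interval centered at $u_P$, of length
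$$A_1(p^k+1/n)\ell^k\leq\eta\ell^k/8.$$
However, these sets are disjoint, and their total measure is at least $(n^k/2)(\eta/2)(\ell/n)^k=\eta\ell^k/4$. This is a contradiction.
\end{Proof}

\subsection{Packing}
\begin{Lemma}\label{lemma:pack}
Let $\alpha\geq k\geq2$. For every dyadic cube $Q_0$ and every $0<\eta\leq A$,
$$\sum_{Q\subseteq Q_0:\ \eta<b(Q)\leq2\eta}\ell(Q)^\alpha\leq C\eta^{-2/3}\ell(Q_0)^\alpha.$$
\end{Lemma}
\begin{Proof}
If $\alpha>k$, the sum over all dyadic subcubes equals $\ell(Q_0)^\alpha/(1-2^{k-\alpha})$, which is enough.

Let $\alpha=k$, and write $\operatorname{avg}$ for the average over the cells $P$ of a cube $Q$. Disjointness gives $\operatorname{avg}b(P)\leq b(Q)$. The function $\varphi(b)=b/(b+\eta)$ is increasing and concave, so every cube satisfies
$$\Delta(Q):=\varphi(b(Q))-\operatorname{avg}\varphi(b(P))\geq0.$$
Suppose $b_0=b(Q)\in(\eta,2\eta]$. For $b\geq0$,
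$$\varphi(b_0)+\varphi'(b_0)(b-b_0)-\varphi(b)=\frac{\eta(b-b_0)^2}{(b+\eta)(b_0+\eta)^2}.$$
The right side is nonnegative, and it is at least $1/54$ when $b\leq\eta/2$. Averaging over the cells and using Lemma~\ref{lemma:porous}, we get $\Delta(Q)\geq p/54$.

Let $S_j$ be the sum of $\varphi(b(Q))\ell(Q)^k$ over the dyadic subcubes of $Q_0$ of side $2^{-j}\ell(Q_0)$. Then $0\leq S_j\leq\ell(Q_0)^k$. The sum of $\Delta(Q)\ell(Q)^k$ over the same cubes equals $S_j-S_{j+q}$. Telescoping gives
$$\sum_{Q\subseteq Q_0}\Delta(Q)\ell(Q)^k\leq q\,\ell(Q_0)^k.$$
The sum in the lemma is therefore at most $(54q/p)\ell(Q_0)^k$. Since $q$ is logarithmic in $1/\eta$ and $1/k<2/3$, we have $q/p\leq C\eta^{-2/3}$.
\end{Proof}

\subsection{Summing over Scales}
Let $T=\sum_lt_l$, and let $t(U)$ be the total airtime of the nodes located in a set $U$. Let $3Q$ be the union of $Q$ and its $3^k-1$ dyadic neighbors of the same size. Define
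$$a(Q)=t(3Q)/\ell(Q)^\alpha.$$
Given $u\in E$ and $l\in X$, take the smallest dyadic $Q\supseteq Q(u)$ with $\ell(Q)\geq d_{l,i(u)}$. Then $x_l\in3Q$ and $\ell(Q)\leq2\max\{\delta(u),d_{l,i(u)}\}$. Thus (\ref{eqn:lit}) implies
\begin{align}\label{eqn:chain}
\sum_{Q\supseteq Q(u)}a(Q)\geq2^{-\alpha},\quad\forall u\in E.
\end{align}

Define the \emph{weight} of a family of cubes as the sum of $\ell(Q)^\alpha$ over its members. We need two covering facts, for $\eta,\tau>0$.
\begin{itemize}
\item[F1.] There is a family of dyadic cubes, of weight at most $|E|/\eta$, such that every $Q$ with $b(Q)>\eta$ lies in one of its members.
\item[F2.] There is a family of dyadic cubes, of weight at most $9^kT/\tau$, such that every $Q$ with $a(Q)>\tau$ lies in one of its members.
\end{itemize}
For F1, take the maximal cubes with $b(Q)>\eta$. They exist because $|E|<\infty$, and they are disjoint. For F2, consider the maximal dyadic cubes $P$ with $t(P)>3^{-k}\tau\ell(P)^\alpha$. Their weight is at most $3^kT/\tau$. If $a(Q)>\tau$, one of the cubes that form $3Q$ lies in such a $P$. Then $Q$ lies in one of the $3^k$ cubes that form $3P$. These cubes, over all $P$, give the required family.

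Let $E_0$ be the union of the sets $E(Q)$ with $a(Q)>1$. By F2 and the bound $b\leq A$, we have $|E_0|\leq9^kAT$. Integrating (\ref{eqn:chain}) over $E\setminus E_0$ yields
\begin{align}\label{eqn:bilinear}
|E\setminus E_0|\leq2^\alpha\sum_{Q:\,a(Q)\leq1}a(Q)b(Q)\ell(Q)^\alpha.
\end{align}
Split the nonzero terms into classes defined by $\tau<a(Q)\leq2\tau$ and $\eta<b(Q)\leq2\eta$. Here $\tau$ and $\eta/A$ range over $\{1/2,1/4,\ldots\}$. Apply Lemma~\ref{lemma:pack} to each member of whichever covering family has the smaller weight. One class then contributes at most
\begin{align*}
C\tau\eta^{1/3}\min\Big\{\frac T\tau,\frac{|E|}\eta\Big\}
&\leq C\tau\eta^{1/3}\Big(\frac T\tau\Big)^{5/6}\Big(\frac{|E|}\eta\Big)^{1/6}\\
&=C(\tau\eta)^{1/6}\,T^{5/6}|E|^{1/6}.
\end{align*}
The sums over $\tau$ and $\eta$ converge. Hence
$$|E|\leq CT+CT^{5/6}|E|^{1/6}.$$
Since $|E|$ is finite, it follows that $|E|\leq CT$.

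\section{Proof of Theorem~\ref{thm:prices}}\label{apx:prices}
Take a plan from $o$ to $c$ of cost $M$. We consider only its listed nodes, and we set $v_i=D_w(o,i)$. These labels are finite by (\ref{eqn:plan}). When $d_{ij}\leq R$,
\begin{align}\label{eqn:triangle}
v_j-v_i\leq w_i/r_{ij}\leq\kappa w_i\max\{1,d_{ij}\}^\alpha.
\end{align}
For $u\in(0,v_c]$, let $j(u)$ be the first listed node whose label is at least $u$. This is a step function of $u$. We have $j(u)\neq o$, and $v_i<u$ for every $i\prec j(u)$. For a group $X$, define
$$F_X(u)=\sum_{i\in X,\ i\prec j(u)}t_ir_{i,j(u)},\qquad M_X=\sum_{i\in X}w_it_i.$$
We claim that, for every $\tau>0$,
\begin{align}\label{eqn:weak}
|\{u:F_X(u)>\tau\}|\leq C\kappa M_X/\tau.
\end{align}

Let $W$ be the largest price in $X$, and suppose $F_X(u)>\tau$. Among the members of $X$ that precede $j(u)$, let $i(u)$ be nearest to $j(u)$, with ties broken by index. Its distance from $j(u)$ is at most $R$. Put $\delta(u)=\max\{1,d_{i(u),j(u)}\}$. By (\ref{eqn:triangle}),
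$$0<u-v_{i(u)}\leq\kappa W\delta(u)^\alpha.$$
Every $l\in X$ with $l\prec j(u)$ satisfies $d_{l,i(u)}\leq2d_{l,j(u)}$ and $\delta(u)\leq\max\{1,d_{l,j(u)}\}$. Hence
$$r_{l,j(u)}\leq2^\alpha\max\{\delta(u),d_{l,i(u)}\}^{-\alpha}.$$
Divide all labels and levels by $\kappa W$, and multiply the airtimes by $2^\alpha/\tau$. Then (\ref{eqn:anchor}) and (\ref{eqn:lit}) hold. So does (\ref{eqn:holder}), by (\ref{eqn:triangle}) and because $X$ has diameter at most $R$. Lemma~\ref{lemma:level} bounds the measure in (\ref{eqn:weak}) by $C\kappa W\sum_{i\in X}t_i/\tau$. Since $W\leq2w_i$ on $X$, the claim follows.

For each $u$, (\ref{eqn:plan}) gives $\sum_XF_X(u)\geq1$, and at most $J$ terms are nonzero. Therefore
$$\sum_X\Big(\min\{F_X(u),1\}-\frac1{2J}\Big)^+\geq\frac12.$$
Integrating over $(0,v_c]$, we obtain
\begin{align}\label{eqn:layer}
\frac{v_c}2\leq\sum_X\int_{1/(2J)}^1|\{u:F_X(u)>\tau\}|\,d\tau.
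\end{align}
By (\ref{eqn:weak}), the right side is at most $C\kappa M\ln(2J)$. Taking the infimum over plans proves the theorem.

\section{Proof of Theorem~\ref{thm:upper}}\label{apx:upper}
Partition $\Rd^k$ into a grid of half-open cubes of diameter $R$, which we call \emph{zones}. If $R=\infty$, use a single zone. A ball of radius $R$ meets at most $(2\sqrt k+2)^k$ zones. Let $m'=m$ in part (a), and $m'=\mu_{max}+1$ in part (b).

Fix positive prices $w$. Let $Z(i)$ be the zone of node $i$, and let $W_Z$ be the largest price in an occupied zone $Z$. Raise the prices to
$$w_i'=\max\{w_i,W_{Z(i)}/m'\}.$$
The new prices in $Z$ lie in $[W_Z/m',W_Z]$. Thus Theorem~\ref{thm:prices} applies to $w'$ with $J\leq C(1+\log_2m')$, and
$$\ln(2J)\leq C\ln\ln(m'+15).$$
The increase in the charge per slot is bounded by
\begin{align}\label{eqn:raise}
\Phi(w')\leq\Phi(w)+\frac1{m'}\max_{s\in\Sc}\sum_{i\in s}W_{Z(i)}.
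\end{align}

In part (a), every pattern has at most $m'$ nodes. Also $W_Z\leq\Phi(w)$, because singletons are feasible. Hence $\Phi(w')\leq(1+\chi)\Phi(w)$ with $\chi=1$.

In part (b), every pattern has at most $m'$ nodes in each zone, since these nodes are within range of one another. The last term in (\ref{eqn:raise}) is thus at most $\sum_ZW_Z$. Color the zones periodically with $\chi=(\lceil\beta\sqrt k\rceil+2)^k$ colors, so that distinct zones of the same color are more than $\beta R$ apart. Choosing a node of largest price from each occupied zone of one color gives a feasible pattern. Hence $\sum_ZW_Z\leq\chi\Phi(w)$, and again $\Phi(w')\leq(1+\chi)\Phi(w)$.

Let $\lambdav\in\Lambda^*$. Using $D_w\leq D_{w'}$, Theorem~\ref{thm:prices} and Lemma~\ref{lemma:dual}(b),
\begin{align*}
\sum_{o,c}\lambda_o^cD_w(o,c)&\leq C\kappa\ln(2J)\sum_{o,c}\lambda_o^cM_{w'}(o,c)\\
&\leq C\kappa(1+\chi)\ln\ln(m'+15)\,\Phi(w).
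\end{align*}
This holds for every positive $w$, so Lemma~\ref{lemma:dual}(a) proves both parts.

\section{Proof of Theorem~\ref{thm:lower}}\label{apx:lower}
\subsection{The Network}
For an integer $n\geq3$, set
$$B=\lceil8\alpha n\rceil,\quad g=B^n,\quad\ell_h=gB^h,\quad H=\sum_{j=1}^n\frac1{j+1}.$$
A \emph{block} of height $h$ is an interval $[x,x+\ell_h]$ with integer endpoints, produced by the following recursion. The root block is $[0,g^2]$, of height $n$. For a block $[x,x+\ell_h]$ with $h\geq1$, define
$$y_{h,j}=\frac{\ell_h}2\Big(\frac jn\Big)^{1/\alpha},\quad1\leq j\leq n+1.$$
The block has $n$ children of height $h-1$, and child $j$ starts at $x+\lceil y_{h,j}\rceil$. By the mean value theorem,
$$y_{h,j+1}-y_{h,j}\geq\frac{\ell_h}{4\alpha n}\geq2\ell_{h-1}.$$
Thus child $j$ lies in $[x+y_{h,j},\,x+y_{h,j+1})$. The children are disjoint and lie in the interior of their parent.

The $n^n$ blocks of height zero are called \emph{gaps}. The \emph{sites} are the integers in $[-1,g^2]$ that are not interior to a gap. The left endpoint of a block of positive height is its \emph{beacon}. Different blocks have different beacons, and no beacon belongs to a gap.

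A gap has an address $(j_1,\ldots,j_n)$, meaning that it lies in child $j_h$ of its ancestor of height $h$. Assign to the gap the number
$$Z=\frac1{nH}\sum_{h=1}^n\frac n{j_h+1}.$$
For a uniformly random gap, the terms $n/(j_h+1)$ are independent. Each has mean $H$ and second moment at most $n$. Hence $Z$ has mean one and variance at most $H^{-2}$, and so
\begin{align}\label{eqn:deficit}
\sum_{\text{gaps}}(1-Z)^+\leq n^n/H.
\end{align}

Place $1+\lfloor\tau_x\rfloor$ nodes at site $x$, where
$$\tau_x=\begin{cases}
2(\ell_h/2)^\alpha/(nH)&\text{at a beacon of height }h,\\
2g^\alpha(1-Z)^+&\text{at the left end of a gap},\\
0&\text{elsewhere.}
\end{cases}$$
The origin is the single node at $-1$, and the destination is the single node at $g^2$. The number of nodes is at most $(g^2+2)(1+2g^{2\alpha})\leq e^{Cn\ln n}$.

\subsection{An Unrestricted Policy}
Each packet moves through the sites from left to right, one site per slot. When its turn comes, every node at a site other than the destination transmits the packet once. We check that all nodes at the next site can then decode.

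If the next site is at distance one, the link rate is one. Otherwise, the next site is the right end of a gap. For $d_{ij}\geq1$, (\ref{eqn:exact}) gives $r_{ij}\geq d_{ij}^{-\alpha}/2$. The beacon of the ancestor of height $h$ has already transmitted, and it is within distance $y_{h,j_h+1}$. It has therefore supplied at least
$$\frac{(\ell_h/2)^\alpha}{nH\,y_{h,j_h+1}^\alpha}=\frac1{nH}\cdot\frac n{j_h+1}.$$
The beacons together supply at least $Z$. The left end of the gap supplies at least $(1-Z)^+$, so decoding succeeds.

Since the network is interference-free, a new packet can start in every slot. The policy supports rate one.

\subsection{The Single-Parent Bound}
Give each node at a beacon $x$ of height $h$ the price $w_x=n^h(2/\ell_h)^\alpha$. Give all other nodes the price $g^{-\alpha}$. Every price is at most $g^{-\alpha}$, since $B\geq2n$.

Let $v(x)$ be the number of gaps contained in $(-\infty,x]$. For sites $x<y$, the difference $v(y)-v(x)$ counts the gaps in $[x,y]$. We claim that
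\begin{align}\label{eqn:potential}
v(y)-v(x)\leq w_x(y-x)^\alpha.
\end{align}
If $x$ is not a beacon, this holds because $e$ gaps occupy length $eg$, and $e\leq e^\alpha$ for every integer $e\geq0$.

Let $x$ be a beacon of height $h$, and put $z=2(y-x)/\ell_h$. The right side of (\ref{eqn:potential}) is $n^hz^\alpha$. If $z\leq1$, the counted gaps lie in children $j$ with $y_{h,j}\leq y-x$, that is, with $j\leq nz^\alpha$. Each child holds $n^{h-1}$ gaps, so the claim follows. If $z>1$, the counted gaps lie in blocks of height $h$ that start in $[x,y)$. These blocks are disjoint, so there are at most $\lceil z/2\rceil\leq z^\alpha$ of them. Each holds $n^h$ gaps, which completes the proof of (\ref{eqn:potential}).

Every link therefore has length at least the increase of $v$ across it, and $D_w(o,c)\geq n^n$. There are $n^{n-h}$ blocks of height $h$. Summing the prices of all nodes and using (\ref{eqn:deficit}), we get
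\begin{align*}
\Phi(w)&\leq\frac{g^2+2}{g^\alpha}+\sum_{h=1}^nn^{n-h}\frac{2n^h}{nH}+\frac{2n^n}H\\
&\leq2+\frac{4n^n}H\leq\frac{5n^n}H.
\end{align*}
By Lemma~\ref{lemma:dual}(a), the single-parent rate is at most $5/H$.

Finally, take $n=\lfloor(\ln N)^{0.9}\rfloor$. For large $N$, the network has at most $N$ nodes. Since $H\geq\ln n-1$, we also have $5/H\leq6/\ln\ln N$ for large $N$.

\section{Proof of Theorem~\ref{thm:sub}}\label{apx:sub}
We use Assouad's embedding of the snowflaked interval \cite{Assouad}. It states that for $1<\alpha<k$ there are a map $f:[0,1]\to\Rd^k$ and a constant $\Gamma=\Gamma(k,\alpha)$ such that
$$|y-z|\leq|f(y)-f(z)|^\alpha\leq\Gamma|y-z|$$
for all $y,z\in[0,1]$. In the plane, $f$ parametrizes a Koch curve. For $\alpha=1$, a straight segment has the same property.

Let $n=N-1$ be large enough that $\theta=(\ln n)/(4\Gamma)\geq1$. Place node $i$ at $(\theta n)^{1/\alpha}f(i/n)$ for $0\leq i\leq n$. Then
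$$\frac1{2\Gamma\theta|i-j|}\leq r_{ij}\leq\frac1{\theta|i-j|}.$$
With unit prices, $D_1(0,n)\geq\theta n$ and $\Phi=1$. The single-parent rate from node $0$ to node $n$ is thus at most $1/(\theta n)$.

Now let node $0$ send a packet for $\lceil2\Gamma\theta\sqrt n\,\rceil\leq n$ slots. Then let nodes $1,\ldots,n-1$ send it for one slot each, in order. A node $j\leq\sqrt n$ decodes from node $0$ alone. A node $j>\sqrt n$ receives from its predecessors at least
$$\frac1{2\Gamma\theta}\sum_{l=1}^j\frac1l\geq\frac{\ln\sqrt n}{2\Gamma\theta}=1.$$
Each packet takes at most $2n$ slots. Serving packets one at a time shows that the rate $1/(2n)$ lies in $\Lambda^*$. Hence $G\geq\theta/2$.

For the upper bound, use (\ref{eqn:layer}) with singleton groups and $J=N$. The derivation of that inequality did not use geometry. If $F_{\{i\}}(u)>\tau$, then
$$v_i<u\leq v_i+w_i/r_{i,j(u)}<v_i+w_it_i/\tau.$$
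This set of levels has measure at most $w_it_i/\tau$. Hence $D_w\leq2\ln(2N)M_w$, and Lemma~\ref{lemma:dual} completes the proof.

\section{Proof of Theorem~\ref{thm:single}}\label{apx:single}
Every simple path gives a plan of the same cost, so $M_1\leq D_1$. The ratio $D_1/M_1$ does not change when all rates are multiplied by a constant.

For power-law rates, dilate the network until all distances are at least one, and normalize the rates to $\rho(d_{ij})$. Theorem~\ref{thm:prices}, with $R=\infty$ and $J=\kappa=1$, gives the result.

For Shannon rates, rescale time and length so that $r_{ij}=f(d_{ij})$, where $f(d)=\ln(1+d^{-\alpha})$. This function is decreasing, and
\begin{align}\label{eqn:shannon}
\rho(d)\ln2\leq f(d)\leq\rho(d)+\alpha\big(\ln(1/d)\big)^+.
\end{align}
Take a plan of cost $M$, a listed node $j\neq o$, and a radius $0<y<d_{oj}$. Consider the first listed node in the closed ball of radius $y$ around $x_j$. It is not $o$. All its predecessors lie outside the ball and precede $j$. Its decoding condition therefore implies
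\begin{align}\label{eqn:ball}
1\leq\sum_{i\prec j:\ d_{ij}>y}t_if(d_{ij}-y).
\end{align}

Suppose $d_{oj}\geq1$. We integrate (\ref{eqn:ball}) over $0<y<1$ and use (\ref{eqn:shannon}). For such $y$, we have $\rho(d_{ij}-y)\leq2^\alpha\rho(d_{ij})$. The integral of the logarithmic term is at most $\alpha$, and it vanishes if $d_{ij}\geq2$. It is thus at most $\alpha2^\alpha\rho(d_{ij})$. With $A_2=2^\alpha(1+\alpha)$, we conclude that
\begin{align}\label{eqn:capped}
A_2\sum_{i\prec j}t_i\rho(d_{ij})\geq1.
\end{align}
Multiply all airtimes by $A_2$, and add one unit at $o$ to serve the nodes within distance one of it. The result is a plan for the rates $\rho(d_{ij})$. Theorem~\ref{thm:prices} and the first inequality in (\ref{eqn:shannon}) give
$$D_1(o,c)\leq C(A_2M+1).$$
If $d_{oc}\geq1$, then (\ref{eqn:capped}) with $j=c$ gives $A_2M\geq1$, and so $D_1(o,c)\leq CM$.

It remains to treat $d=d_{oc}<1$. Average (\ref{eqn:ball}), with $j=c$, over $0<y<d$. Since $f$ is decreasing, and $f(z)\leq f(d)+\alpha\ln(d/z)$ for $z\leq d$,
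$$1\leq\frac Md\int_0^df(z)\,dz\leq M\big(f(d)+\alpha\big).$$
Here $f(d)\geq\ln2$. The direct link therefore gives
$$D_1(o,c)\leq1/f(d)\leq(1+\alpha/\ln2)M.$$
Taking the infimum over plans completes the proof.

\end{document}
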